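# PSAHARA Utility with Random Market Coefficients: Concavification and Optimal Portfolios in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Option-type compensation makes a fund manager's utility non-concave. Liu and Shen (2024) solve the resulting portfolio problem for piecewise SAHARA (PSAHARA) utilities when the market coefficients are deterministic. We allow drifts and volatilities to be adapted processes driven by unhedgeable noise, without Markov or smoothness assumptions. Under an integral test on the market price of risk near maturity, we prove that concavification is valid and that the optimal portfolio exists and is unique. If the integrated squared Sharpe ratio is bounded, it suffices that the Sharpe ratio stays away from zero at maturity and that its maximum has a finite mean. We show that the first condition cannot be dropped and that no moment of order below one can replace the second. We also bound the distance between the optimal portfolio and the explicit four-term portfolio of Liu and Shen. The bound vanishes in their setting.

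**Keywords:** PSAHARA utility, convex compensation, concavification, incomplete markets, random coefficients.

## 1 Introduction

A performance fee is a call option on the fund, so a risk-averse manager who earns one maximizes a non-concave function of the fund value. Following Carpenter (2000), one usually replaces this function by its concave envelope and checks that the optimal terminal wealth avoids the intervals where the envelope is linear. In a complete market, the check succeeds whenever the pricing kernel has no atoms; see Reichlin (2013).

Liu and Shen (2024) combine such fees with the non-monotone risk aversion of Chen, Pelsser and Vellekoop (2011). For the resulting PSAHARA family, their Theorems 1–2 give the optimal wealth and a four-term formula for the optimal portfolio. Their market has more Brownian motions than stocks, but its coefficients are deterministic. The untraded noise therefore has no effect on investment opportunities, and one lognormal kernel solves the problem. With random coefficients, the relevant kernel solves a dual problem and its law is unknown. We treat this case and make three contributions.

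First, we prove existence, uniqueness and the concavification principle under a test stated in terms of the market coefficients (Theorem 1). The test covers the deterministic markets of Liu and Shen. It also covers every Brownian market whose Sharpe ratio lies between two positive constants, however it depends on the past, as well as models with unbounded Sharpe ratios (Proposition 1). The proof needs no information on the law of the dual optimizer. It shows that wealth can remain in a linear segment only if the dual martingale remains in a shrinking band, and that the traded noise makes this impossible.

Second, we extend the four-term formula to random coefficients, with an error estimate (Theorem 2). The error is bounded by a power of the relative dispersion of the integrated squared Sharpe ratio. The constant does not deteriorate at short horizons, where the positions induced by the fee are largest.

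Third, we show that the hypotheses are sharp in the moment exponent and in the power of the logarithm that the test allows (Theorem 3). In our examples no optimal portfolio exists, although the risk premium is positive and the minimal pricing kernel is atomless and has all moments.

We now relate these results to the literature. The closest work is Bichuch and Sturm (2014). For convex incentives and nonnegative wealth in semimartingale markets, they prove concavification *provided that the dual optimizer has no atoms*. They verify this hypothesis in certain complete, lognormal-mixture and stochastic volatility models. For the last class they use prior information on the optimizer and measurability properties of the Sharpe ratio. Corollary 1 replaces their hypothesis by our test in Brownian markets. The recent papers of Zhu, Davey and Zheng (2025) and Liu, Schied and Shen (2026) work in complete markets. Concavification is known to fail under portfolio bounds (Dai, Kou, Qian and Wan (2022)) and random horizons (Dehm, Nguyen and Stadje (2020)), and Bichuch and Sturm give a counterexample with an atomic dual optimizer. Theorem 3 locates where failure begins for unconstrained Itô markets.

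The zero-error case of Theorem 2 belongs to the mutual fund theory of Dokuchaev and Haussmann (2001) and Schachermayer, Sîrbu and Taflin (2009); our contribution there is the estimate. The stability results of Larsen and Žitković (2007) and Mostovyi and Sîrbu (2019) require smooth, strictly concave utilities. The duality in Proposition 2 is known in substance from Schachermayer (2003), Bouchard, Touzi and Zeghal (2004) and Biagini and Černý (2011). We include a proof for our admissible class.

Section 2 presents the motivating example and Section 3 the model. Section 4 states the main theorems and gives the central argument. Section 5 discusses sharpness, and Section 6 returns to the example. Appendix A contains the remaining proofs.

## 2 Motivating Example in Hedge Funds

A SAHARA utility $\hat U$ with parameters $\alpha,\beta>0$ and $d\in\mathbb R$ has marginal utility
$$\hat U'(x)=\Big(x-d+\sqrt{\beta^2+(x-d)^2}\Big)^{-\alpha},\qquad x\in\mathbb R .$$
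Suppose the manager receives $\Theta(x)=w_0x+w_1(x-L)^+$, where $w_0,w_1>0$ and $L$ is a benchmark. Her objective is
$$U=\hat U\circ\Theta. \tag{1}$$
This function has a convex kink at $L$. Its concave envelope is therefore linear, with some slope $c$, on a maximal interval $[a,b]$ around $L$.

The conjugate of $U$ then has a kink at $c$. In an incomplete market, the dual problem minimizes the expectation of this conjugate over all pricing kernels, and the kink rewards kernels that put mass exactly at $c$. On such an atom, the first-order condition allows any terminal wealth in $[a,b]$, including values where $U$ lies strictly below its envelope. Deterministic coefficients hide this difficulty, because the minimal kernel is then the minimizer.

## 3 Model Setting

### 3.1 Market Model

Let $\{\mathcal F_t\}_{0\le t\le T}$ be the augmented filtration of a $q$-dimensional Brownian motion $W$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The interest rate is deterministic. We quote all prices in units of the bond maturing at $T$, which leaves terminal wealth unchanged and makes the rate zero.

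There are $m\le q$ stocks. Their excess return vector $\mu$ and $m\times q$ volatility matrix $\sigma$ are progressively measurable, and $\sigma_t\sigma_t^\top$ is invertible. Put
$$\theta_t=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}\mu_t,\qquad K_t=\int_0^t\|\theta_s\|^2ds,\qquad \xi_t=\exp\Big(-\int_0^t\theta_s^\top dW_s-\tfrac12K_t\Big).$$
We also write $\xi_{t,s}=\xi_s/\xi_t$ and $\bar\theta=\sup_{t<T}\|\theta_t\|$.

Fix $A,B>0$, which will be the tail exponents of the utility, and set
$$\psi(z)=\Big|\int_1^z(u^A+u^{-B})\,du\Big|,\qquad h_t=\mathbb E_t[\psi(\xi_{t,T})].$$
The quantity $h_t$ measures the investment opportunities that remain after $t$. The following assumption is in force throughout.

**Assumption 1.** $K_T<\infty$ a.s., $\xi$ is a martingale, and $\mathbb E[\psi(\xi_T)]<\infty$.

It holds whenever $K_T$ is bounded. Let $d\mathbb Q=\xi_T\,d\mathbb P$ and $dW^{\mathbb Q}=dW+\theta\,dt$. A portfolio is a progressive process $\pi$ with $\int_0^T\|\sigma_t^\top\pi_t\|^2dt<\infty$ a.s. Its wealth process is
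$$X_t=x_0+\int_0^t\pi_s^\top\sigma_s\,dW^{\mathbb Q}_s .$$

Let $\mathcal M$ be the set of random variables $Y>0$ with $\mathbb E[\psi(Y)]<\infty$ such that all wealth processes are local martingales under $d\mathbb Q^Y=Y\,d\mathbb P/\mathbb E[Y]$. Write $Y_t=\mathbb E_t[Y]$. By Girsanov's theorem, the local martingale requirement means that
$$dY_t=-Y_t(\theta_t+\nu_t)^\top dW_t,\qquad \sigma_t\nu_t=0. \tag{2}$$
Since $\nu_t\perp\theta_t$, we have $d\langle Y\rangle_t\ge Y_t^2\|\theta_t\|^2dt$.

A portfolio is *admissible*, written $\pi\in\mathcal V$, if its wealth is a $\mathbb Q^Y$-supermartingale for every $Y\in\mathcal M$. This holds if $X$ is bounded below. By Hölder's inequality, it also holds if $\sup_t|X_t|$ has moments of all orders. We study
$$\sup_{\pi\in\mathcal V}\mathbb E[U(X_T)]. \tag{3}$$

**Assumption 2 (test at maturity).** There are adapted, continuous, nonincreasing, strictly positive processes $g$ and $\ell$ on $[0,T)$, with $g$ absolutely continuous, and a finite random variable $\Lambda$, such that:

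1. almost surely, there is $\lambda>0$ with $\|\theta_t\|^2\ge\lambda|\dot g_t|$ for a.e. $t$ near $T$;
2. $h_t+\sqrt{g_t}\le\Lambda\ell_t$ a.s. for each $t<T$;
3. $\int_0^T\sqrt{g_t}\,d(1/\ell_t)=\infty$ a.s.

In condition 1, both $\lambda$ and the neighborhood of $T$ may be random. For $g_t=T-t$, that condition follows from
$$\liminf_{t\uparrow T}\|\theta_t\|>0\quad\text{a.s.} \tag{N}$$

**Proposition 1.** *Assumption 2 holds in each of the following cases.*

(a) *$K_T$ is nonrandom and $K_t<K_T$ for all $t<T$.*

(b) *(N) holds, $K_T$ is bounded, and $\mathbb E[\bar\theta]<\infty$.*

(c) *(N) holds, and $\mathbb E\big[\bar\theta^{2p}+\xi_T^{(1+A)p'}+\xi_T^{(1-B)p'}\big]<\infty$ for some conjugate exponents $p,p'\in(1,\infty)$.*

(d) *(N) holds, and $h_t\le\Lambda\sqrt{T-t}\,\log\frac{e^2T}{T-t}$ for each $t<T$ and some finite random variable $\Lambda$.*

Case (a) contains the markets of Liu and Shen (2024), where $\theta$ is deterministic and nonzero.

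### 3.2 PSAHARA Utility

Let $U:\mathbb R\to\mathbb R$ be upper semicontinuous. We assume that its concave envelope $U^{**}$ is a PSAHARA utility. That is, for a partition $-\infty=a_0<a_1<\dots<a_{n+1}=\infty$,
$$(U^{**})'(x)=\gamma_k\Big(x-d_k+\sqrt{\beta_k^2+(x-d_k)^2}\Big)^{-\alpha_k},\qquad x\in(a_k,a_{k+1}),$$
with $\alpha_k\ge0$ and $\beta_k,\gamma_k>0$. We take $\alpha_0,\alpha_n>0$, which is exactly what makes the conjugate
$$V(y)=\sup_x\{U(x)-xy\}=\sup_x\{U^{**}(x)-xy\}$$
finite for all $y>0$. The exponents of Section 3.1 are $A=1/\alpha_0$ and $B=1/\alpha_n$.

Let $\gamma_k^\pm=(U^{**})'(a_k\pm)$, with $\gamma_0^+=\infty$ and $\gamma_{n+1}^-=0$. The right-continuous inverse of marginal utility is
$$I(y)=\sum_{k=1}^na_k\mathbf 1_{\{\gamma_k^+\le y<\gamma_k^-\}}+\sum_{k:\,\alpha_k>0}\Big[d_k+\frac12\Big(\frac{\gamma_k}{y}\Big)^{\frac1{\alpha_k}}-\frac{\beta_k^2}{2}\Big(\frac{\gamma_k}{y}\Big)^{-\frac1{\alpha_k}}\Big]\mathbf 1_{\{\gamma_{k+1}^-\le y<\gamma_k^+\}}, \tag{4}$$
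and $-\partial V(y)=[I(y),I(y-)]$.

If $I$ jumps at $c$, we call $(a,b)=(I(c),I(c-))$ a *gap with slope $c$*. There are finitely many gaps, and $U^{**}(x)=V(c)+cx$ on $[a,b]$. The concavified problem is
$$\sup_{\pi\in\mathcal V}\mathbb E[U^{**}(X_T)]. \tag{5}$$

Below, $C$ is a constant that may change from line to line. We write $N$ for a standard normal variable and $\Phi$ for its distribution function.

## 4 The Optimal Portfolio under Random Coefficients

### 4.1 Optimal Wealth and Optimal Portfolio

**Theorem 1.** *Suppose Assumptions 1–2 hold and let $x_0\in\mathbb R$. Problems (3) and (5) have the same finite value and the same optimal portfolio $\pi^*$, unique $dt\otimes d\mathbb P$-a.e. There is $Y\in\mathcal M$, minimizing $\mathbb E[V(Y)+x_0Y]$, with the following properties.*

(1) *The optimal terminal wealth satisfies $X_T^*\in\{I(Y),I(Y-)\}$ a.s. Thus it is given by (4) unless $Y$ is the slope of a gap, in which case it is an endpoint of that gap.*

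(2) *The optimal wealth is $X_t^*=\mathbb E_t[YX_T^*]/Y_t$. If $d(X_t^*Y_t)=\varphi_t^\top dW_t$, then*
$$\pi_t^*=(\sigma_t\sigma_t^\top)^{-1}\big(\mu_tX_t^*+\sigma_t\varphi_t/Y_t\big).$$

We do not assert that $Y$ is atomless, and we do not obtain $Y$ in closed form. The next theorem compares $\pi^*$ with an explicit portfolio. For $y,v>0$, define
$$H(y,v)=\mathbb E\big[I\big(ye^{v/2+\sqrt vN}\big)\big],\qquad \Pi(y,v)=-y\,\partial_yH(y,v).$$
Put $z(u)=(\log(u/y)-v/2)/\sqrt v$ and
$$G_k(s)=\frac12\Big(\frac{\gamma_k}{y}\Big)^se^{(s^2-s)v/2}\Big[\Phi\big(z(\gamma_k^+)+s\sqrt v\big)-\Phi\big(z(\gamma_{k+1}^-)+s\sqrt v\big)\Big].$$
Integrating the Gaussian density against the measure $-dI(e^u)$ gives
$$\Pi(y,v)=\sum_{k:\,\alpha_k>0}\frac{G_k(1/\alpha_k)+\beta_k^2G_k(-1/\alpha_k)}{\alpha_k}+\frac1{\sqrt v}\sum_{\text{gaps}}(b-a)\,\Phi'(z(c)). \tag{6}$$
This is the scalar factor in the four-term formula of Liu and Shen (2024, Theorem 2), with their last three terms collected in the sum over gaps. Liu, Schied and Shen (2026) use the same splitting of $dI$.

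**Theorem 2.** *Suppose $K_T\le\bar\kappa$ for a constant $\bar\kappa$. Fix $\kappa\in(0,\bar\kappa]$, let $\hat y$ solve $H(\hat y,\kappa)=x_0$, and set*
$$\hat\pi_t=(\sigma_t\sigma_t^\top)^{-1}\mu_t\,\Pi(\hat y\xi_t,\kappa-K_t)\,\mathbf 1_{\{K_t<\kappa\}}. \tag{7}$$
*Then $\hat\pi\in\mathcal V$. Let $\hat X$ be its wealth. Let $\pi^*$ be any solution of (5), with wealth $X^*$; under Assumption 2, this is the solution of (3). For $p\ge1$, put $\varepsilon=\|K_T/\kappa-1\|_{L^p(\mathbb Q)}$. Then*
$$\mathbb E^{\mathbb Q}|X_T^*-\hat X_T|+\sup_{u>0}\,u\,\mathbb Q\Big(\int_0^T\|\sigma_t^\top(\pi_t^*-\hat\pi_t)\|^2dt\ge u^2\Big)\le C\varepsilon^{\frac{p}{2p+2}}, \tag{8}$$
*where $C$ depends only on $U,x_0,\bar\kappa$ and $p$. If $K_T=\kappa$ a.s., then $\hat\pi$ is the unique solution of (3).*

For deterministic coefficients, take $\kappa=K_T$. Then $\kappa-K_t=\int_t^T\|\theta_s\|^2ds$, and (7) is the portfolio of Liu and Shen.

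### 4.2 Technical Discussions

For an admissible wealth process $X$ and $Y\in\mathcal M$, the inequality $U^{**}(x)\le V(y)+xy$ gives
$$\mathbb E[U^{**}(X_T)]\le J(Y):=\mathbb E[V(Y)+x_0Y]. \tag{9}$$
Equality holds if and only if $X_T\in-\partial V(Y)$ a.s. and $X_tY_t$ is a martingale. In that case we call $(X,Y)$ an *optimal pair*.

**Proposition 2.** *An optimal pair $(X,Y)$ exists. Consequently (5) has a solution, and the wealth of every solution forms an optimal pair with the same $Y$.*

The main task is to show that $X_T$ avoids the gaps. We first bound the dual martingale while wealth is inside a gap.

**Lemma 1.** *Let $(X,Y)$ be an optimal pair and let $(a,b)$ be a gap with slope $c$. There is a constant $C$ such that, for each $t<T$,*
$$\min\{X_t-a,\,b-X_t\}\,|Y_t-c|\le Ch_t\quad\text{a.s. on }\{a<X_t<b\}.$$

*Proof.* By (4), $|I(cu)|\le C(u^A+u^{-B})$, so $V(cz)\le V(c)+C\psi(z)$. Take conditional expectations in $U^{**}(X_T)\le V(c\xi_{t,T})+c\xi_{t,T}X_T$. Since $X$ is a $\mathbb Q$-supermartingale,
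$$\mathbb E_t[U^{**}(X_T)]\le V(c)+Ch_t+cX_t .$$
For $x\in\{a,b\}$, we have $V(Y)\ge U^{**}(x)-xY=V(c)+cx-xY$. Since the pair is optimal,
$$\mathbb E_t[U^{**}(X_T)]=\mathbb E_t[V(Y)]+X_tY_t\ge V(c)+cx-xY_t+X_tY_t .$$
Together these give $(x-X_t)(c-Y_t)\le Ch_t$. Use $x=b$ where $Y_t<c$ and $x=a$ elsewhere. ∎

The next lemma says that a martingale with enough volatility cannot stay in such a band. It resembles the integral test of Dvoretzky and Erdős (1951). It is also related to the small-ball estimates of Armstrong and Zeitouni (2016) for martingales with bounded steps. Here no upper bound on volatility is needed, which matters because $\nu$ in (2) is unknown.

**Lemma 2.** *Let $g,\ell$ be as in Assumption 2, and let $D$ be a continuous local martingale with $d\langle D\rangle_t=s_t^2dt$. With probability zero, both of the following hold:*

- $\sup_{t<T}(|D_t|+\sqrt{g_t})/\ell_t<\infty$;
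- *for some $\lambda>0$, $s_t^2\ge\lambda|\dot g_t|$ for a.e. $t$ near $T$.*

*Proof.* For a rational $t_0\in[0,T)$ and an integer $j\ge1$, let
$$\tau=\inf\Big\{t\in[t_0,T):\ |D_t|+\sqrt{g_t}\ge j\ell_t\ \text{ or }\int_{t_0}^t\big(|\dot g_u|/j-s_u^2\big)^+du>0\Big\},$$
with $\inf\emptyset=T$. The event in the lemma is covered by the countably many events $\{\tau=T\}$. We show that each is null.

Let $F(x,v)=\mathbb E|x+\sqrt vN|$. For $v>0$, this function is smooth and satisfies
$$F_v=\tfrac12F_{xx}\ge0,\qquad \sqrt v\,\mathbb E|N|\le F(x,v)\le|x|+\sqrt v.$$
Evaluate $F$ and its derivatives at $(D_t,g_t/j)$. Itô's formula gives
$$d\Big(\frac F{\ell_t}\Big)=\frac{F_x}{\ell_t}\,dD_t+\frac{F_{xx}}{2\ell_t}\Big(s_t^2-\frac{|\dot g_t|}{j}\Big)dt+F\,d\Big(\frac1{\ell_t}\Big).$$
On $[t_0,\tau)$, the middle term is nonnegative and $0\le F/\ell_t\le j$. Localization and monotone convergence yield
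$$\mathbb E\int_{t_0}^{\tau}F\,d(1/\ell_t)\le j .$$
Hence $\int_{t_0}^\tau\sqrt{g_t}\,d(1/\ell_t)<\infty$ a.s. Condition 3 of Assumption 2 forces $\tau<T$ a.s. ∎

**Proposition 3.** *Under Assumptions 1–2, $\mathbb P(a<X_T<b)=0$ for every optimal pair $(X,Y)$ and every gap $(a,b)$.*

*Proof.* Put $D_t=Y_t-c$ and work on $\{a<X_T<b\}$. By continuity, $X_t$ stays in a compact subinterval of $(a,b)$ for $t$ near $T$. Lemma 1 and condition 2 bound $(|D_t|+\sqrt{g_t})/\ell_t$ over rational $t$ near $T$. This ratio is continuous on $[0,T)$, so it is bounded there.

Also, $d\langle D\rangle_t\ge Y_t^2\|\theta_t\|^2dt$ and $\min_tY_t>0$. By condition 1, the second property in Lemma 2 holds as well. The event is therefore null. ∎

The argument also applies when wealth must be nonnegative. Bichuch and Sturm (2014) consider $U=U_0\circ\Theta$. Here $U_0$ is a smooth, strictly concave Inada utility on $(0,\infty)$, with asymptotic elasticity below one and finite value. The scheme $\Theta\ge0$ is nonconstant, nondecreasing, convex and Lipschitz. Let $x_0$ be interior to $\{U>-\infty\}$. Their Theorem 2.1 provides an optimizer $X$ of the concavified problem and a process $Y\ge0$ such that:

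- $X'Y$ is a supermartingale for every nonnegative wealth process $X'$;
- $XY$ is a uniformly integrable martingale and $X_T\in-\partial V(Y_T)$.

**Corollary 1.** *In this setting, suppose that the inverse marginal utility of $U^{**}$ satisfies $I(y)\le C(1+y^{-B})$, and that the market of Section 3.1 satisfies Assumptions 1–2 with $A=0$. Then the original and concavified problems have the same unique solution.*

## 5 Analysis on the Assumptions

The next theorem applies to the hedge fund utility (1), among others.

**Theorem 3.** *Let $(a,b)$ be a gap, and let $x_0\in(a,\frac{a+b}2)$ satisfy $U(x_0)<U^{**}(x_0)$. Fix $\delta>0$. For each of (i)–(iii) below, there are a horizon $T$ and a market with that property in which Problem (3) has no optimal portfolio.*

(i) *(N) holds and $\mathbb E[\bar\theta^{\,p}]<\infty$ for every $p\in(0,1)$.*

(ii) *(N) holds and $h_t\le\Lambda\sqrt{T-t}\,\big(\log\frac{e^2T}{T-t}\big)^{1+\delta}$ for a finite random variable $\Lambda$.*

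(iii) *$\theta$ is bounded.*

*In each market, $m=1$, $q=2$, $\sigma=(1,0)$, $\mu>0$ on $[0,T)$, $K_T$ is bounded, and $\xi_T$ has no atoms. Moreover, (3) and (5) have the same finite value.*

By (i), the first moment in Proposition 1(b) cannot be lowered. By (ii), the power of the logarithm in Proposition 1(d) cannot be raised. By (iii), positivity of the risk premium cannot replace (N). We do not claim that Assumption 2 is necessary in each individual market.

The three examples share one mechanism. At every date, there is a small chance that an unhedgeable signal will bring much better investment opportunities. The manager does best to wait for it, and with positive probability it never comes. She would like to gamble her way out of the gap at the last moment, but there is no last trading date before $T$.

## 6 Application: Motivating Example Revisited

For the utility (1), the envelope is PSAHARA by Liu and Shen (2024, Propositions 1–2), and $A=B=1/\alpha$.

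**Bounded Sharpe ratios.** Suppose $\|\theta\|$ lies between two positive constants. It may depend on the past in any way, for instance through a rough factor. Proposition 1(b) and Theorem 1 give a unique optimal portfolio for every horizon, and the fund a.s. finishes outside the gap around the benchmark.

**Unbounded Sharpe ratios.** Take one stock. Let its Sharpe ratio be a nondegenerate Ornstein–Uhlenbeck process, or a nonzero multiple of the square root of a strictly positive Heston variance. The correlation with the stock is arbitrary. Then (N) holds and $\bar\theta$ has all moments. Under Assumption 1, Proposition 1(c) applies as soon as its two moments of $\xi_T$ are finite for some $p'>1$.

**Short horizons.** Suppose $\|\theta\|$ lies between two positive constants and is continuous at $0$. Take $\kappa=\|\theta_0\|^2T$. Then $K_T/\kappa-1$ is bounded and tends to zero a.s. as $T\downarrow0$, while $\xi_T$ is bounded in $L^2$. Hence the error in (8) tends to zero. If $x_0\in(a,b)$, Theorem 1 also gives
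$$|X_T^*-x_0|\ge\min\{x_0-a,\,b-x_0\}.$$
The manager's gamble thus keeps its size as the horizon shrinks, and (7) reproduces it with vanishing error.

## Appendix A. Proofs

Formula (4) shows that $I(y)\sim C_1y^{-B}$ as $y\downarrow0$ and $I(y)\sim-C_2y^A$ as $y\uparrow\infty$, with $C_1,C_2>0$. Consequently,
$$\frac{\psi(y)}C-C\le V(y)+x_0y\le C(1+\psi(y)),\qquad \psi(uy)\le C_j(1+\psi(y))\quad\text{for }\tfrac1j\le u\le j. \tag{10}$$
We extend $V$ and $\psi$ to $0$ by their limits.

### A.1 Proof of Proposition 1

We first show that, when $K_T$ is bounded,
$$h_t\le C\,\mathbb E_t\big[\sqrt{K_T-K_t}\big]. \tag{11}$$
Let $M=\sup_{t\le s\le T}|\log\xi_{t,s}|$. On $\{M<1\}$, we have $\psi(\xi_{t,T})\le CM$. On $\{M\ge1\}$, let $\tau$ be the first time that $|\log\xi_{t,s}|=1$. Each conditional moment of $\xi_{\tau,T}$, of positive or negative order, is bounded. Hence $\mathbb E[\psi(\xi_{t,T})|\mathcal F_\tau]\le C$ on this event. It follows that $h_t\le C\mathbb E_t[M]$, and the Burkholder–Davis–Gundy (BDG) inequality gives (11).

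(a) Take $g_t=K_T-K_t$ and $\ell=\sqrt g$. Condition 2 follows from (11). Condition 3 holds because $\int\ell\,d(1/\ell)=\int d\log(1/\ell)=\infty$.

(b) Take $g_t=T-t$ and $\ell=\sqrt g$. By (11), $h_t\le C\ell_t\sup_s\mathbb E_s[\bar\theta]$, and the supremum is finite a.s.

(c) Take the same $g$ and $\ell$. Since $\psi(z)\le|\log z|\,(2+z^{1+A}+z^{1-B})$, the Hölder and BDG inequalities give
$$h_t\le C\ell_t\;\mathbb E_t\big[(\bar\theta+\bar\theta^2)^p\big]^{1/p}\;\mathbb E_t\big[(2+\xi_{t,T}^{1+A}+\xi_{t,T}^{1-B})^{p'}\big]^{1/p'}.$$
Both conditional expectations are pathwise bounded in $t$, because $\xi$ is continuous and positive.

(d) Take $g_t=T-t$ and $\ell_t=u_t\sqrt{g_t}$, where $u_t=\log\frac{e^2T}{T-t}\ge2$. Then $\ell$ is nonincreasing, and the integral in condition 3 equals $\int_2^\infty\frac1u\big(\frac12-\frac1u\big)du=\infty$. ∎

### A.2 Proof of Proposition 2

*Step 1: a dual minimizer.* Let $\mathcal C$ be the set of $Y\in L^{1+A}_+$ such that $\mathbb E[YX^0_T]=0$ for every bounded wealth process $X^0$ starting at $0$. This is a closed convex cone. Let $\mathcal C_f=\{Y\in\mathcal C:J(Y)<\infty\}$. By (10) and localization, $\mathcal M$ consists of the strictly positive elements of $\mathcal C_f$. It contains $\xi_T$.

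By (10) and Fatou's lemma, $J$ is convex, coercive and lower semicontinuous. Since $L^{1+A}$ is reflexive, $J$ has a minimizer $Y$ on $\mathcal C$.

*Step 2: a terminal wealth.* Let $Y'\in\mathcal C_f$. The difference quotients of $V$ at $Y$ in the direction $Y'-Y$ are bounded above by the integrable variable $V(Y')-V(Y)$. They decrease to the directional derivative $V'(Y;Y'-Y)$. By minimality and monotone convergence, this derivative is integrable and
$$\mathbb E\big[V'(Y;Y'-Y)+x_0(Y'-Y)\big]\ge0 .$$
Since $V'(0+)=-\infty$, the choice $Y'=\xi_T$ shows that $Y>0$. Thus $Y\in\mathcal M$.

Let $\mathcal S$ be the set of random variables $\zeta$ with $I(Y)\le\zeta\le I(Y-)$. The last display says
$$\max_{\zeta\in\mathcal S}\mathbb E[(x_0-\zeta)(Y'-Y)]\ge0\qquad\text{for each }Y'\in\mathcal C_f .$$
The jumps of $I$ are bounded, so $\mathcal S-I(Y)$ is convex and weak\* compact in $L^\infty$. The expectation is finite, affine in each argument, and weak\* continuous in $\zeta-I(Y)$. Under these conditions, the minimax theorem of Fan (1953) allows the maximum over $\zeta$ and the infimum over $Y'$ to be interchanged. So one $\zeta$ works for all $Y'$. Taking $Y'=2Y$ and $Y'=Y/2$ gives the equality in
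$$\mathbb E[\zeta Y]=x_0\mathbb E[Y],\qquad \mathbb E[\zeta Y']\le x_0\mathbb E[Y']\quad(Y'\in\mathcal C_f), \tag{12}$$
and the inequality then follows.

*Step 3: replication.* Let $X_t=\mathbb E^{\mathbb Q^Y}_t[\zeta]$, so that $X_0=x_0$, and let $dW^Y=dW+(\theta+\nu)dt$. Martingale representation under $\mathbb Q^Y$ gives
$$dX=(\sigma^\top\pi+\chi)^\top dW^Y,\qquad \sigma\chi=0 .$$
Put $R=1+\int\chi^\top dW^Y$. Let $\tau$ be the first time that $|R-1|=1/2$ or $|X-x_0|=j$, capped at $T$. The process $R$ is orthogonal to every wealth process, so $YR_\tau\in\mathcal C_f$. By (12),
$$x_0\ge\mathbb E^{\mathbb Q^Y}[X_\tau R_\tau]=x_0+\mathbb E^{\mathbb Q^Y}\int_0^\tau\|\chi_t\|^2dt .$$
Thus $\chi=0$ and $R=1$ up to $\tau$. Letting $j\to\infty$ gives $\chi=0$. Since $\sigma\nu=0$, $X$ is the wealth process of $\pi$.

*Step 4: admissibility.* Fix $Y'\in\mathcal M$ and $t$. Let $E\in\mathcal F_t$ be an event on which $Y_t/Y_t'$ is bounded and bounded away from zero. Then
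$$Y''=Y\mathbf 1_{E^c}+(Y_t/Y_t')\,Y'\mathbf 1_E$$
belongs to $\mathcal C_f$ and has the same mean as $Y$. By (12),
$$\mathbb E\big[\mathbf 1_EY_t\big(\mathbb E_t^{\mathbb Q^{Y'}}[\zeta]-X_t\big)\big]\le0 .$$
Hence the $\mathbb Q^{Y'}$-local martingale $X$ dominates the martingale $\mathbb E_t^{\mathbb Q^{Y'}}[\zeta]$, and is a supermartingale. So $\pi\in\mathcal V$, and equality holds in (9). ∎

### A.3 Proof of Theorem 1

We first check that $U=U^{**}$ outside the gaps. For $y>0$, the function $U(x)-xy$ is upper semicontinuous and tends to $-\infty$ as $|x|\to\infty$. It therefore has a maximizer, which lies in $-\partial V(y)$. At a continuity point $y$ of $I$, this gives $U(I(y))=U^{**}(I(y))$. By upper semicontinuity, the equality extends to $I(y)$ and $I(y-)$ for every $y$. Every point outside the gaps has one of these forms.

Let $(X^*,Y)$ be the pair in Proposition 2. Proposition 3 proves assertion (1), so $U(X_T^*)=U^{**}(X_T^*)$ a.s. As $U\le U^{**}$, the two values agree, $X^*$ solves (3), and every solution of (3) solves (5).

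Let $X'$ be another solution of (5). By concavity, $(X^*+X')/2$ is also a solution. By Propositions 2–3, all three terminal values lie in $\{I(Y),I(Y-)\}$. This forces $X_T'=X_T^*$. Both processes are $\mathbb Q^Y$-martingales, so they coincide, and so do their portfolios.

Finally, $X^*Y$ is a martingale, and (2) gives $\varphi=Y\big(\sigma^\top\pi^*-X^*(\theta+\nu)\big)$. Multiplying by $\sigma$ proves assertion (2). ∎

### A.4 Proof of Corollary 1

Equality in the duality bound shows that every optimizer $X$ has the two quoted properties with the same $Y$. Lemma 1 remains valid: since $a,b\ge0$, its proof needs only $\mathbb E_t[Y_T]\le Y_t$.

Write the Doob–Meyer decomposition as $dY=\eta^\top dW-dR$, with $R$ nondecreasing. For a nonnegative wealth process $X'$ with portfolio $\pi'$, the finite-variation part of $X'Y$ is
$$\pi'^\top\sigma(\eta+Y\theta)\,dt-X'\,dR .$$
This is nonpositive for arbitrarily large proportions $\pi'/X'$ in any direction. Hence $\sigma(\eta+Y\theta)=0$. The martingale property of $XY$ then gives $X\,dR=0$.

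Consequently, up to the first time that $X\le1/j$, the process $Y$ is a continuous local martingale with $d\langle Y\rangle\ge Y^2dK$. On $\{a<X_T<b\}$, we have $X_T>0$ and $Y_T=c>0$. Both paths are then bounded away from zero, since $X$ and $Y$ are nonnegative supermartingales under $\mathbb Q$ and $\mathbb P$, respectively.

The proof of Proposition 3, applied to each stopped process, shows that this event is null. There are at most countably many gaps, and the first three paragraphs of Section A.3 finish the proof. ∎

### A.5 Proof of Theorem 2

*Step 1: the explicit wealth process.* The tail behavior of $I$ shows that $H(\cdot,\kappa)$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. It also shows that $\hat y$ stays in a compact subset of $(0,\infty)$ as $\kappa$ ranges over $(0,\bar\kappa]$. Differentiating the Gaussian density gives
$$0\le\Pi(y,v)=-v^{-1/2}\,\mathbb E\big[N\,I(ye^{v/2+\sqrt vN})\big]\le Cv^{-1/2}, \tag{13}$$
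uniformly for $v\le\bar\kappa$ and $y$ in compact subsets of $(0,\infty)$.

Enlarge the space so that $N$ is independent of $\mathcal F_T$. Put $\tau_\kappa=\inf\{t:K_t\ge\kappa\}\wedge T$ and $v_T=(\kappa-K_T)^+$. Define
$$Y^0=\hat y\xi_T,\qquad Y^1=\hat y\xi_{\tau_\kappa}e^{v_T/2+\sqrt{v_T}N},\qquad \omega=\log(Y^1/Y^0).$$
Work under $\mathbb Q$, conditionally on $\mathcal F_t$ and on $\{K_t<\kappa\}$. By time change, $\log(Y^1/(\hat y\xi_t))$ is normal with mean $v/2$ and variance $v=\kappa-K_t$. Hence the continuous martingale $\hat X_t=\mathbb E_t^{\mathbb Q}[I(Y^1)]$ equals $H(\hat y\xi_t,\kappa-K_t)$ before $\tau_\kappa$, and it is constant afterwards.

Itô's formula identifies $\hat X$ as the wealth of (7). Since $\sup_t|\hat X_t|\le C\sup_t(\xi_t^A+\xi_t^{-B})$ has all moments, $\hat\pi\in\mathcal V$. The BDG inequality and $|K_T-\kappa|\le\bar\kappa$ also give
$$\|\omega\|_{L^{2p}(\mathbb Q)}\le C\sqrt{\kappa\varepsilon}. \tag{14}$$

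*Step 2: the duality gap.* Let $\Gamma(x,y)=\big(V(y)+xy-U^{**}(x)\big)/y$. This function is nonnegative and convex in $x$. The definition of $V$ yields, for $y,y',\eta>0$,
$$\Gamma(I(y'),y)\le|y'/y-1|\,|I(y')-I(y)|,\qquad I(ye^\eta)-x\le\Gamma(x,y)/\eta. \tag{15}$$
For the first bound, use $y\Gamma(I(y'),y)+y'\Gamma(I(y),y')=(I(y')-I(y))(y-y')$. For the second, use $y\Gamma(x,y)\ge(y'-y)(I(y')-x)$ with $y'=ye^\eta$.

For admissible $X$,
$$\hat y\,\mathbb E^{\mathbb Q}[\Gamma(X_T,Y^0)]=\mathbb E[V(Y^0)]+\hat y\,\mathbb E^{\mathbb Q}[X_T]-\mathbb E[U^{**}(X_T)].$$
Now $X^*$ is optimal and $\mathbb E^{\mathbb Q}[X_T^*]\le x_0=\mathbb E^{\mathbb Q}[\hat X_T]$. With Jensen's inequality, we get
$$\mathbb E^{\mathbb Q}[\Gamma(X_T^*,Y^0)]\le\mathbb E^{\mathbb Q}[\Gamma(\hat X_T,Y^0)]\le\mathbb E^{\mathbb Q}[\Gamma(I(Y^1),Y^0)].$$
Let $\Delta=X^*-\hat X$ and $\mathcal E=\mathbb E^{\mathbb Q}[\Delta_T^-]$. Jensen's inequality gives $\mathcal E\le\mathbb E^{\mathbb Q}[(I(Y^1)-X_T^*)^+]$. Therefore, by (15),
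$$\mathcal E\le\mathbb E^{\mathbb Q}\Big[\frac{|e^\omega-1|}{\eta}\,|I(Y^1)-I(Y^0)|+\big(I(Y^1)-I(Y^0e^\eta)\big)^+\Big]. \tag{16}$$

*Step 3: choice of $\eta$.* Let $0<\eta\le\sqrt{\bar\kappa}$. On $\{|\omega|\le\eta\}$, the integrand in (16) is at most $C\big(I(Y^1e^{-2\eta})-I(Y^1e^{2\eta})\big)$. By (13), the mean of this bound is
$$C\big(H(\hat ye^{-2\eta},\kappa)-H(\hat ye^{2\eta},\kappa)\big)\le C\eta/\sqrt\kappa .$$
On $\{|\omega|>\eta\}$, the integrand is at most $\Xi\,(|\omega|/\eta)^p$, where
$$\Xi=2e^{|\omega|}\big(|I(Y^1)|+|I(Y^0)|+|I(Y^0e^\eta)|\big),\qquad\|\Xi\|_{L^2(\mathbb Q)}\le C .$$
The Cauchy–Schwarz inequality and (14) give
$$\mathcal E\le C\Big(\frac\eta{\sqrt\kappa}+\Big(\frac{\sqrt{\kappa\varepsilon}}\eta\Big)^p\Big).$$
If $\varepsilon>0$, take $\eta=\sqrt\kappa\,\varepsilon^{p/(2p+2)}$, which is allowed because $\varepsilon\le\bar\kappa/\kappa$. If $\varepsilon=0$, let $\eta\downarrow0$. In both cases $\mathcal E\le C\varepsilon^{p/(2p+2)}$.

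*Step 4: the portfolio.* Under $\mathbb Q$, the process $\Delta$ is a continuous local martingale and a supermartingale, and $\Delta_0=0$. Hence
$$\mathbb E^{\mathbb Q}|\Delta_\tau|\le2\,\mathbb E^{\mathbb Q}[\Delta_\tau^-]\le2\mathcal E$$
for every stopping time $\tau\le T$. Let $\tau$ be the first time that $|\Delta|=u$, capped at $T$. Then
$$\mathbb Q(\langle\Delta\rangle_T\ge u^2)\le\mathbb Q(\tau<T)+u^{-2}\,\mathbb E^{\mathbb Q}[\Delta_\tau^2]\le4\mathcal E/u .$$
This proves (8).

If $K_T=\kappa$, then (8) and Proposition 2 show that $\hat\pi$ is the only solution of (5). Its terminal wealth $I(\hat y\xi_T)$ avoids the gaps, so it is also the only solution of (3). ∎

### A.6 Proof of Theorem 3

Let $c$ be the slope of the gap. We construct the market together with an optimal pair.

*Step 1: a regime with prescribed marginal value.* For $w>0$, dominated convergence gives
$$\lim_{s\downarrow0}H(ce^s,s^2w^2)=a+(b-a)\,\Phi(-1/w).$$
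The limit increases from $a$ to $(a+b)/2$ as $w$ runs over $(0,\infty)$. Choose $w_1<w_2$ whose limits lie on opposite sides of $x_0$. For small $s>0$ and $y=ce^s$, let $v(y)$ be the least root of $H(y,v)=x_0$ in $[s^2w_1^2,s^2w_2^2]$. This defines a Borel function. For some $\delta_0\in(0,1]$, it satisfies
$$H(y,v(y))=x_0,\qquad 0<v(y)\le C(y-c)^2,\qquad c<y\le c+\delta_0. \tag{17}$$

*Step 2: the market.* Choose sequences as follows.

| Case | $\lambda_j$ | $f_j$ | $\rho_j$ |
|---|---|---|---|
| (i) | $1$ | $j\,2^{-j/2}$ | $j^2\,2^{-j/2}$ |
| (ii) | $1$ | $j^{\delta/2}\,2^{-j/2}$ | $j^{-1-\delta/2}$ |
| (iii) | $4^{-j}$ | $4^{-j}$ | $2^{-j}$ |

Put
$$M_j=\frac{3f_{j-1}}{\rho_j},\qquad e_j=2\exp\Big(-\frac{2^jf_j^2}{128(c+1)^2\lambda_j^2}\Big).$$
In each case, we can fix $j_0$ so large that
$$\sum_{j>j_0}(\rho_j+e_j)<1,\qquad f_j\le\tfrac34f_{j-1}\quad\text{and}\quad M_j\le\delta_0\quad\text{for }j>j_0 .$$

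Let $T=2^{-j_0}$ and $t_j=T-2^{-j}$. For $j>j_0$, call $(t_{j-1},t_j]$ stage $j$. Choose an event $E_j$ of probability $\rho_j$ determined by $W^2_{t_j}-W^2_{t_{j-1}}$, and put $P_j(t)=\mathbb P(E_j|\mathcal F_t)$.

Start at $Y_0=c+f_{j_0}$. In stage $j$, unless the construction has already stopped, let $Y$ solve the linear equation
$$Y_t=c+f_j+n_j(t)+(Y_{t_{j-1}}-c-f_j)\frac{P_j(t)}{\rho_j},\qquad n_j(t)=-\lambda_j\int_{t_{j-1}}^tY_s\,dW_s^1 .$$
Stop as soon as $|n_j(t)|=f_j/8$, or at $t_j$ if $E_j$ occurs. Call this time $\tau$, with $\tau=T$ if the construction never stops.

Whenever stage $j$ is entered, $Y_{t_{j-1}}-c\in[\frac78f_{j-1},\frac98f_{j-1}]$. The coefficient of $P_j$ is therefore positive, and
$$0<\tfrac78f_j\le Y_t-c\le M_j\le\delta_0\qquad\text{in stage }j,\text{ up to }\tau .$$
The quadratic variation of $n_j$ up to $\tau$ is at most $\lambda_j^2(c+1)^22^{-j}$. The exponential martingale inequality gives
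$$\mathbb P(t_{j-1}<\tau\le t_j)\le\rho_j+e_j. \tag{18}$$
Thus $\mathbb P(\tau=T)>0$. On this event $Y_t\to c=:Y_T$, because $M_j\to0$.

Take $\sigma=(1,0)$. Let $\mu_t=\lambda_j$ in stage $j$ up to $\tau$. After $\tau$, let
$$\mu_t=\sqrt{v(Y_\tau)/(T-\tau)},\qquad Y_t=Y_\tau\,\xi_{\tau,t}.$$
By (17), $K_T$ is bounded. On $\{\tau<T\}$, the variable $\xi_T$ is nondegenerate lognormal given $\mathcal F_\tau$. On $\{\tau=T\}$, it agrees with the lognormal kernel of the deterministic premia $\lambda_j$. Hence $\xi_T$ has no atoms.

*Step 3: properties (i)–(iii).* If $\tau$ lies in stage $j$, then $\mu\le CM_j2^{j/2}$ after $\tau$. In case (iii), this is bounded. In cases (i) and (ii), every path of $\mu$ is eventually a positive constant, so (N) holds.

In case (i), (18) gives, for $0<p<1$,
$$\mathbb E[\bar\theta^{\,p}]\le1+C\sum_j2^{jp/2}(\rho_j+e_j)<\infty .$$

In case (ii), if $t<\tau$ lies in stage $j$, then
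$$K_T-K_t\le2^{1-j}+C\sup_{i\ge j}M_i^2\le Cj^{2+2\delta}2^{-j}.$$
For $t\ge\tau$, we have $K_T-K_t=\mu^2(T-t)$, where $\mu$ is the $\mathcal F_\tau$-measurable premium after $\tau$. These two bounds and (11) prove (ii).

*Step 4: an optimal pair.* The process $Y$ has the form (2), and $\sup_t(Y_t+1/Y_t)$ has all moments. Hence $Y_T\in\mathcal M$. Define
$$X_t=x_0\quad(t\le\tau),\qquad X_t=H(Y_t,K_T-K_t)\quad(\tau<t<T).$$
Given $\mathcal F_\tau$, the coefficients after $\tau$ are constant. By (17) and Step 1 of Section A.5, $X$ is a wealth process with $X_T=I(Y_T)$ on $\{\tau<T\}$. Its maximum has all moments, so it is admissible and $XY$ is a martingale. On $\{\tau=T\}$, we have $X_T=x_0\in-\partial V(c)$. Thus $(X,Y_T)$ is an optimal pair.

*Step 5: uniqueness for (5).* Let $X'$ also solve (5), and put $\Delta=X'-X$. Then $X'_T\in-\partial V(Y_T)$ and $\Delta Y$ is a martingale. On $\{\tau<T\}$, the variable $Y_T$ is conditionally lognormal, so $\Delta_T=0$. On $\{\tau=T\}$, we have $|\Delta_T|\le b-a$. Hence $\Delta$ is bounded.

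Under $\mathbb Q$, the bounded martingales $\Delta$ and $P_j$ are integrals against the first and second components of $W^{\mathbb Q}$, respectively. Their product is therefore a martingale. Its terminal value $\Delta_T\mathbf 1_{E_j}$ is zero, because $E_j\subset\{\tau<T\}$. So $\rho_j\Delta_{t_{j-1}}=0$ for every $j$. By continuity, $\Delta_T=0$, and thus $X'=X$.

*Step 6: equality of values and nonexistence.* We use the rapid gamble of Bichuch and Sturm (2014, Section 3.2). On $\{\tau\le t_j\}$, let $X^j=X$. On $\{\tau>t_j\}$, follow $X$ until $t_j$ and then use
$$X^j_t=x_0+\int_{t_j}^t(T-s)^{-1/2}\,dW_s^{\mathbb Q,1},$$
stopped on leaving $(a,b)$. The exit occurs before $T$ a.s. The process $X^j$ is admissible, and $X_T^j$ avoids all gaps. Since the gamble is a bounded $\mathbb Q$-martingale,
$$\mathbb E[U(X_T^j)]=\mathbb E[U^{**}(X_T);\tau\le t_j]+U^{**}(x_0)\,\mathbb P(\tau>t_j)+c\,\mathbb E\big[(1-\xi_{t_j,T})(X_T^j-x_0);\tau>t_j\big].$$
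By Scheffé's lemma, $\xi_{t_j,T}\to1$ in $L^1$. The right-hand side therefore tends to $\mathbb E[U^{**}(X_T)]$, so (3) and (5) have the same value.

Any solution of (3) would thus solve (5), and by Step 5 its wealth would be $X$. But
$$\mathbb E[U^{**}(X_T)]-\mathbb E[U(X_T)]=\big(U^{**}(x_0)-U(x_0)\big)\,\mathbb P(\tau=T)>0 .$$
Hence (3) has no solution. ∎
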